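\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{One Exchange Suffices: A Short Proof that\\ Few Support Vectors Preserve the Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jethava, Suresh, Bhattacharyya and Hariharan used random projections to show that, for separable and almost separable data, $O(\log n)$ support vectors are enough to obtain a nearly optimal margin. We give a short deterministic proof. Among the convex combinations of at most $m$ points from each class, take the two that are closest to each other. Exchanging one point cannot bring them closer, and this single inequality shows that their perpendicular bisector has nearly optimal margin on all the data. The bisector is exactly the SVM trained on the chosen points. The number of points is independent of $n$ and has the optimal order known from the theory of coresets.
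\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D$ consist of $n$ training points $x_i\in\mathbb R^d$ with labels $y_i\in\{+1,-1\}$, and let $L=\max_i\|x_i\|$. A hyperplane $h=\{x: w\cdot x+b=0\}$ with $\|w\|=1$ \emph{separates $D$ with margin} $l>0$ if
\[
y_i(w\cdot x_i+b)\ge l,\qquad i=1,\dots,n .
\]
Its \emph{supporting hyperplanes} $h_1,h_2$ are the translates of $h$ through the nearest positive and the nearest negative point. The support vector machine (SVM) is the separator of largest margin. Its normal has an expansion $\sum_i\alpha_iy_ix_i$ with Lagrange multipliers $\alpha_i\ge0$, and the points with $\alpha_i>0$ are its \emph{support vectors}. More generally, a set of points \emph{defines} a hyperplane if the normal is a linear combination of these points and the hyperplane passes through a convex combination of them. Throughout, both labels occur among the points to be separated. Copies of a point, which no hyperplane can tell apart, are counted once.

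The SVM may need all $n$ points as support vectors. The main result of Jethava, Suresh, Bhattacharyya and Hariharan \cite[Theorems 2 and 3]{JSBH} is that far fewer points suffice if a fraction $\gamma$ of the margin $l^*$ may be lost. For $0<\gamma,\delta<1$ put
\begin{equation}\label{eq:K}
K=\frac{8}{\gamma^2}\Bigl(1+\frac{1+L^2}{2l^*}\Bigr)^2\log\frac{4n}{\delta}.
\end{equation}
They obtain a hyperplane that has margin $l^*(1-\gamma)$ with probability at least $1-\delta$, has at most $K$ points on its supporting hyperplanes, and is defined by at most $K$ points. If $\kappa n$ outliers have to be set aside first, the last count becomes $K+\kappa n$. Their proof leaves out degenerate configurations.

We prove these statements with no failure probability, and with $K$ replaced by the smaller number $2L^2/(\gamma l^{*2})+4$. The only estimate in the argument comes from expanding one squared norm. For data in general position the hyperplane is the SVM of the selected points, and they are its support vectors. Degenerate data are handled by tilting this hyperplane slightly. Bounds of this order are known \cite{Clarkson,GJ}; the contribution here is the proof.

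Section~\ref{sec:past} describes the earlier proofs and the ideas borrowed from them. Section~\ref{sec:class} contains the new proof, which relies on no cited result, and an example that marks its limits. Section~\ref{sec:concl} concludes.

\section{Past Work}\label{sec:past}

There are two existing routes to results of this kind. One lowers the dimension of the data, and the other counts the steps of a training algorithm.

\subsection{Random projection}

The argument of \cite{JSBH}, an earlier version of which appeared in \cite{KBH}, starts from the concentration of lengths under a random projection \cite{AV}. It passes from lengths to dot products, and takes a union bound over the data to show that the margin survives in about $K$ dimensions. The support vectors are counted there, and the separator is extended back to $\mathbb R^d$. The union bound is the source of the logarithm in \eqref{eq:K}.

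\subsection{Sparse classifiers and coresets}

An algorithm that brings in one training point per step and stops early produces a sparse classifier. The shortest earlier proofs that we know are of this type: they analyse the perceptron with a margin \cite{Novikoff,KM} or one of its relatives \cite{LL,CSS}. They fix an update rule and a stopping threshold, track the iterates by induction, and deduce termination after $O(L^2/(\gamma^2l^{*2}))$ steps. Har-Peled, Roth and Zimak \cite{HRZ} construct maximum margin coresets, and Har-Peled \cite{HP} gives a simplified account with the same $\gamma^{-2}$ bound. There two points move inside the convex hulls of the classes, and the steps are grouped into epochs in which their distance halves.

The optimal order $\gamma^{-1}$ is due to Clarkson \cite{Clarkson} and to G\"artner and Jaggi \cite{GJ}, who analyse the Frank--Wolfe and Gilbert algorithms. Closest to our proof is Clarkson's procedure with away steps, which builds on work of B\u{a}doiu and Clarkson \cite{BC}. It keeps a subset of fixed size, adds a violating point and drops the point of least weight. The gain from adding and the loss from dropping are estimated separately and then compared.

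We borrow the choice of the lightest point from that procedure. Transferring weight directly from one point to another is the step of Mitchell, Dem'yanov and Malozemov \cite{MDM}. The picture of the SVM as the bisector between two convex hulls is standard \cite{BB}, and extremal choices of subsets are familiar from dimension-free convexity \cite{ABMT}. Our observation is that one transfer, tested at the best sparse pair, proves the whole bound. There are no iterates, no line search and no termination argument, and neither duality nor probability is used. The offset $b$ needs no separate treatment.

\section{Classification}\label{sec:class}

Section~\ref{sec:sep} gives the exchange argument and deduces the result for separable data. Section~\ref{sec:almost} adds the outliers. Theorems~\ref{thm:sep} and~\ref{thm:almost} carry the same numbers as their counterparts in \cite{JSBH}.

\subsection{Linearly separable data}\label{sec:sep}

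\begin{theorem}\label{thm:exchange}
Let $D$ be separable with margin $l^*$, and let $m\ge1$ be an integer. There is a set $S\subseteq D$, with at most $m$ points of each label, whose SVM $(w,b)$, normalized by $\|w\|=1$, satisfies
\[
y_i(w\cdot x_i+b)\ \ge\ l^*-\frac{L^2}{m\,l^*},\qquad i=1,\dots,n .
\]
Every point of $S$ is a support vector of this SVM.
\end{theorem}

\begin{proof}
Let $p$ range over the convex combinations of at most $m$ positive points, and $q$ over those of at most $m$ negative points. Both ranges are compact, so we may choose $p,q$ to make $v=p-q$ as short as possible. If $w^*$ is the unit normal of a separator with margin $l^*$, then $\|v\|\ge w^*\cdot(p-q)\ge2l^*$. Let $S$ consist of the points $x_i$ that have weight $\alpha_i>0$ in $p$ or $q$, and let $h$ be the perpendicular bisector of $p$ and $q$.

Move a weight $t\in(0,\alpha_i]$ from a point $x_i$ used by $p$ to a positive point $x$. Call the move \emph{allowed} if the new combination $p+t(x-x_i)$ still uses at most $m$ points. For an allowed move, minimality gives
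\[
\|v\|^2\le\|v+t(x-x_i)\|^2\le\|v\|^2+2t\,v\cdot(x-x_i)+4t^2L^2,
\]
that is,
\begin{equation}\label{eq:move}
v\cdot x\ \ge\ v\cdot x_i-2tL^2 .
\end{equation}
Moves between two points used by $p$ are always allowed. Letting $t\to0$ shows that these points all have the same value of $v\cdot x_i$, which must be their weighted average $v\cdot p$.

Now let $x$ be any positive point. Some move to $x$ with $t\le1/m$ is allowed: if $p$ uses $m$ points, move the entire weight of the lightest one, and otherwise move any small weight. Hence
\begin{equation}\label{eq:all}
v\cdot x\ \ge\ v\cdot p-\frac{2L^2}{m},
\end{equation}
and the signed distance of $x$ from $h$ is
\[
\frac{v}{\|v\|}\cdot\Bigl(x-\frac{p+q}{2}\Bigr)\ \ge\ \frac{\|v\|}{2}-\frac{2L^2}{m\|v\|}\ \ge\ l^*-\frac{L^2}{m\,l^*}.
\]
Interchanging the labels gives the same conclusions for the negative points.

It remains to identify $h$. We have seen that each point of $S$ is at distance exactly $\|v\|/2$ from $h$, on its correct side. A separator of $S$ with unit normal $w'$ and margin $\mu$ satisfies $2\mu\le w'\cdot(p-q)\le\|v\|$. So $h$ is the SVM of $S$. Its normal is $v=\sum_{x_i\in S}\alpha_iy_ix_i$, where $\sum\alpha_iy_i=0$ and every $\alpha_i$ is positive, so the $\alpha_i$ are its multipliers up to scale.
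\end{proof}

If one asks only for a sparse expansion, which is what the perceptron provides, the proof is shorter still. Take $p,q$ to be the closest pair of \emph{centroids} of $m$ points from each class, with repetitions permitted. Some point $x_i$ of the first centroid has $v\cdot x_i\ge v\cdot p$. Replacing it by $x$ gives \eqref{eq:move} with $t=1/m$, and hence \eqref{eq:all}.

From now on we fix
\[
m=\Bigl\lfloor\frac{L^2}{\gamma\,l^{*2}}\Bigr\rfloor+1,
\]
so that the margin in Theorem~\ref{thm:exchange} is strictly greater than $l^*(1-\gamma)$. Since $1+L^2\ge2L$, $\gamma<1$ and $\log(4n/\delta)\ge1$,
\begin{equation}\label{eq:count}
2m+2\ \le\ \frac{2L^2}{\gamma\,l^{*2}}+4\ \le\ \frac8\gamma\Bigl(1+\frac{L}{l^*}\Bigr)^2\ \le\ K .
\end{equation}

What is left is to count the points on the supporting hyperplanes, which is a matter of ties. We first make precise what it means to exclude degeneracies.

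\begin{definition}[General position]
The data are in \emph{general position} if the following holds for every separable subset $S$ containing both labels. If $w_S$ is the normal of the SVM of $S$, then $w_S\cdot x_i\ne w_S\cdot x_j$ whenever $x_i\notin S$ and $j\ne i$.
\end{definition}

For given labels, almost every choice of $(x_1,\dots,x_n)$ is in general position. Indeed, there are finitely many triples $(S,i,j)$, and once the points other than $x_i$ are fixed, equality confines $x_i$ to a hyperplane.

\begin{theorem}\label{thm:sep}
Let $D$ be any data set separable with margin $l^*$, and let $k\ge K$. There is a hyperplane $h$ such that:
\begin{enumerate}
\item $h$ separates $D$ with margin greater than $l^*(1-\gamma)$;
\item the training points lying on $h_1$ or $h_2$ form a set of size $k'\le2m\le k$;
\item $h$ is defined by at most $2m+2\le k$ training points.
\end{enumerate}
If $D$ is in general position, then $h$ is the SVM of the defining points and they are its support vectors.
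\end{theorem}

\begin{proof}
Take $S$, $v$ and the bisector from the proof of Theorem~\ref{thm:exchange}. In general position, a translate of the bisector that contains two or more training points contains only points of $S$, all with the same label. So every translate contains at most $m$ training points. By \eqref{eq:count}, the bisector has all the stated properties.

For other data we break the ties. Among the positive points minimizing $v\cdot x$ and the negative points maximizing $v\cdot x$, choose a positive $a$ and a negative $a'$ as far apart as possible. Put $u=a-a'$ and $w=v-\varepsilon u$. If $x\neq a$ is a positive point tied with $a$, then
\[
\|u\|^2\ge\|x-a'\|^2=\|u\|^2+2u\cdot(x-a)+\|x-a\|^2 .
\]
Thus $u\cdot(x-a)<0$, and $w\cdot x>w\cdot a$ for every $\varepsilon>0$. For a positive point not tied with $a$, the inequality $w\cdot x>w\cdot a$ holds for small $\varepsilon$ by continuity. Symmetrically, for small $\varepsilon>0$ we have $w\cdot x<w\cdot a'$ for all negative $x\ne a'$.

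Let $h$ have normal $w$ and pass through $(a+a')/2$. Its margin is $w\cdot u/(2\|w\|)$. As $\varepsilon\to0$, this tends to the mean distance of $a$ and $a'$ from the bisector, so it exceeds $l^*(1-\gamma)$ for small $\varepsilon$. The only training points on $h_1$ or $h_2$ are $a$ and $a'$, and $S\cup\{a,a'\}$ defines $h$.
\end{proof}

In general position one may also take $h_1,h_2$ to be the two translates of $h$ through its support vectors. The training points on them are then precisely the points of $S$.

\subsection{Almost separable data}\label{sec:almost}

Suppose now that $D$ becomes separable with margin $l^*$ when a set $B$ of at most $\kappa n$ outliers is removed. In \cite{JSBH} one has $\kappa=O(\log n/n)$, and $B$ comes from an optimal solution $(w^*,b^*,\xi^*)$ of the generalized optimal hyperplane problem. In its usual normalization this problem is
\[
\min\sum_i\xi_i\quad\text{subject to}\quad y_i(w\cdot x_i+b)\ge1-\xi_i,\quad\xi_i\ge0,\quad\|w\|\le1/l .
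\]
The set $B$ consists of the bounded support vectors, those with $\xi_i^*>0$, and the term $\kappa n$ in \cite{JSBH} accounts for them. The remaining points are separable with margin $l^*=1/\|w^*\|\ge l$. As in the proof given there, the margin and the positions of $h_1,h_2$ are determined by $D\setminus B$. Our proof does not depend on how $B$ was chosen or on the order of $\kappa$.

\begin{theorem}\label{thm:almost}
Let $|B|\le\kappa n$, let $D\setminus B$ be separable with margin $l^*\ge l>0$, and let $k\ge K+\kappa n$. There are a hyperplane $h$ and a set $T$ of $k'\le k$ training points such that:
\begin{enumerate}
\item $h$ has margin greater than $l^*(1-\gamma)\ge l(1-\gamma)$;
\item at most $2m\le K$ points of $D$, outliers included, lie on $h_1$ or $h_2$;
\item $T$ defines $h$, and even $|T\cup B|\le 2m+2+\kappa n\le k$.
\end{enumerate}
If $D$ is in general position, then $h$ is the SVM of $T$ and the points of $T$ are its support vectors.
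\end{theorem}

\begin{proof}
If $D$ is in general position, apply Theorem~\ref{thm:exchange} to $D\setminus B$ and take the bisector, with $T=S$. As before, each of its translates contains at most $m$ points of $D$.

Otherwise, apply the tie-breaking construction of Theorem~\ref{thm:sep} to $D\setminus B$. This gives $S,a,a',w$, and it remains only to keep the outliers off $h_1$ and $h_2$. Let $T=S\cup\{a,a'\}\cup B$, and let $V$ be its linear span. The properties established for $w$ are finitely many strict inequalities, so they hold on a neighbourhood of $w$ in $V$. For each $z\in B$ other than $a$ and $a'$, the vectors $z-a$ and $z-a'$ are nonzero and lie in $V$, so their orthogonal complements in $V$ are proper subspaces. Choose a new normal in the neighbourhood and outside these finitely many subspaces, and let $h$ again pass through $(a+a')/2$. Now $a$ and $a'$ are the only points of $D$ on $h_1$ or $h_2$.

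In both cases the counts follow from \eqref{eq:count}.
\end{proof}

Only the points of $B$ can need slack with respect to $h$. By the third condition, the total stays within $k$ when all of them are counted as bounded support vectors. For data in general position, $h$ itself uses at most $2m$ points however large $B$ is.

\paragraph{Using a non-linear kernel.}
If $\Phi$ maps the data into a Hilbert space, the points $\Phi(x_i)$ span a Euclidean space of dimension at most $n$. All three theorems apply in that space, with $L=\max_i\|\Phi(x_i)\|$.

\subsection{An extremal example}

The simplex configuration, used for lower bounds in \cite{Clarkson,GJ}, shows that the bound has the right order. It also explains the form of the statements above. Let $e_0,\dots,e_n$ be orthonormal, give each label to $n/2$ points, and put
\[
x_i=y_i(l^*e_0+re_i),\qquad r=\sqrt{L^2-l^{*2}}>0 .
\]
These data are separable with margin $l^*$. Consider any separator with normal $w=\sum_i\beta_iy_ix_i$, where only $s<n/2$ of the real coefficients $\beta_i$ are nonzero. Then
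\[
y_i\,w\cdot x_i=l^{*2}\sum_j\beta_j+r^2\beta_i .
\]
Each class has a point with $\beta_i=0$. Separating two such points forces $\sum_j\beta_j>0$, and we scale this sum to $1$. The margin is then at most $l^{*2}/\|w\|$, while $\|w\|^2=l^{*2}+r^2\sum_i\beta_i^2\ge l^{*2}+r^2/s$. A margin of $l^*(1-\gamma)$ therefore requires
\[
s\ \ge\ \frac{(1-\gamma)^2\,(L^2-l^{*2})}{2\gamma\,l^{*2}} .
\]

Moreover, if no $\beta_i$ is negative, all $n-s$ unused points lie on $h_1$ or $h_2$, and this is more than $K$ when $n$ is large. So on degenerate data one must permit negative coefficients, as the tilt does. Finally, the points on $h_1$ and $h_2$ cannot be exactly the used points, since every nonzero $\beta_i$ would then be negative. The two sets must therefore be counted separately, as they are in \cite[Theorem 3]{JSBH}.

\section{Conclusions}\label{sec:concl}

The classification theorems of \cite{JSBH} follow from the fact that a closest pair of sparse convex combinations cannot be improved by one exchange. This gives an SVM with $O(L^2/(\gamma l^{*2}))$ support vectors and margin $l^*(1-\gamma)$, in any dimension and for any kernel. Like the theorems it reproves, the result asserts that a good subset exists. Whether a particular sampling algorithm finds such a subset is a separate question, which we have not addressed.

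\end{document}
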